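# Tight Query Complexity of Diffusion Classifiers via Path Measure Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models trained on separate classes or data shards are widely combined by estimating which model best explains an input. This step underlies zero-shot diffusion classifiers and router-free mixtures of diffusion experts. It is expensive, and it evaluates each model on other classes' data, where training guarantees nothing. We determine how its cost depends on the number of classes $K$ and the dimension $d$. Assume only finite second moments and an average squared score error $\varepsilon$, with each model measured on its own data. One parallel round of $\widetilde O(Kd/\eta)$ denoiser calls then gives the Bayes posterior with excess log-loss $\varepsilon+\eta$, and the denoiser of the mixture with error $\varepsilon+\eta$. Conversely, every adaptive randomized algorithm needs $\Omega(Kd)$ calls to reach excess log-loss $O(\varepsilon)$, however small $\varepsilon$ is. At fixed accuracy and signal-to-noise ratio, the complexity is therefore $\Theta(Kd)$. The same arguments give matching bounds, linear in $d$, for binary classification, model merging and likelihood evaluation.

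## 1 Introduction

A diffusion model provides a denoiser at every noise level, and these denoisers carry information about likelihoods. Diffusion classifiers use this information to label an input by comparing class-conditional models [1, 2, 3, 4]. Decentralized diffusion models need the same class posterior to weight experts trained on disjoint shards [5].

Two difficulties remain. First, score matching controls an expert only on its own distribution. Classification also evaluates it on competing distributions, where an error could let the wrong class win. Second, diffusion classifiers make many network calls per class, and this cost is their main practical obstacle [2, 3]. Decentralized systems avoid both difficulties by training a separate router, which needs data from every shard. This leaves a basic question: *Do independently trained diffusion models determine the Bayes posterior as accurately as they were trained, and how many calls does it take to extract it?*

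We answer the first part affirmatively and settle the dependence on $K$ and $d$ in the second. To our knowledge, neither a guarantee for this posterior under a dimension-free $L^2$ score error nor a dimension-dependent lower bound on its cost was known. Our contributions are the following.

- **Lossless Routing and Merging.** The error of the estimated posterior and the error of the merged denoiser *together* are at most the average error of the experts, plus a discretization term. The experts may behave arbitrarily away from their own data. The coefficient of their error is $1$, which is optimal.

- **A Matching Lower Bound.** No algorithm attains a comparable guarantee with $o(Kd)$ calls. The proof hides probability mass in a Poisson cloud of atoms whose log-weights are spread over an interval of length $\Theta(d)$. Any single query detects the cloud with probability $O(1/d)$.

## 2 Related Work

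### 2.1 Diffusion Classifiers and Likelihood Evaluation

Zimmermann et al. [1] classify with the likelihood of the probability flow ODE, which the score matching loss alone does not control [6]. Later classifiers use denoising losses [2, 3]. Chen et al. [4] justify this rule when the gap between the evidence lower bound and the log-likelihood vanishes. For exact denoisers, Kong et al. [7] express the log-density as an integral of denoising errors.

The closest result for learned scores is that of Chewi et al. [8], who reduce density evaluation to score estimation. They treat unsmoothed densities with sub-Gaussian scores. Their reduction makes a number of calls at least quadratic in $d$ and needs a score error that decreases with $d$. For smoothed densities, we obtain linear cost under a dimension-free score error and show that this cost is necessary.

### 2.2 Decentralized Diffusion Models

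McAllister et al. [5] write the global field as a posterior-weighted sum of expert fields and learn the weights. Tang et al. [9] use this decomposition to analyze a randomly routed ODE sampler, assuming that the router and the experts are uniformly accurate. Skreta et al. [10] and Pai et al. [11] compute the weights from the experts themselves, using identities valid for exact scores.

Our estimator belongs to the latter family, and we do not claim it as new. It is the trajectory likelihood of Sohl-Dickstein et al. [12], a discrete form of Kailath's estimator-correlator [13], evaluated on one trajectory shared by all classes. We contribute its guarantee for imperfect experts and its optimality.

### 2.3 Complexity of Diffusion Sampling

Benton et al. [14] show that $\widetilde O(d)$ steps suffice for sampling under a second moment assumption. We compute the discretization error in the information-theoretic form of Reeves and Pfister [15].

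Xun and Price [16] prove that sampling needs $\widetilde\Omega(\sqrt d)$ calls to polynomially accurate scores. They hide a random codebook of unknown rate behind an uninformative oracle, and we follow this general plan. Our codebook superposes a continuum of rates, using the exponential Poisson intensity familiar from the random energy model [17]. This gives a bound linear in $d$ when the score error is comparable to the target error.

## 3 Notations and Preliminaries

### 3.1 Mixture Model and Observation Process

Let $C\in\{1,\dots,K\}$ have a known prior $\pi$ with positive entries. Given $C=l$, let $X\in\mathbb R^d$ have law $P_l$. We write $\mathbb E_l$ for expectation given $C=l$. For an independent Brownian motion $B$, set

$$Y_t=tX+B_t,\qquad 0\le t\le T .$$

Thus $Y_t/t$ is the data plus Gaussian noise of variance $1/t$, and $1/T$ is the smallest noise variance considered. The usual forward diffusions are reparametrizations of this process.

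Let $p_t^l$ be the density of $Y_t$ in class $l$, let $p_t=\sum_l\pi_lp_t^l$, and let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$. We write $\mathcal I=I(X;Y_T\mid C)$ for the conditional mutual information.

**Definition 1 (Posterior and Denoisers).** Set

$$a_l(y,t)=\frac{\pi_lp_t^l(y)}{p_t(y)},\qquad m_l(y,t)=\mathbb E_l[X\mid Y_t=y],\qquad m(y,t)=\mathbb E[X\mid Y_t=y].$$

Conditioning on $C$ gives the decomposition $m=\sum_la_lm_l$ used in [5, 9]. Since $\nabla\log p_t^l=m_l-y/t$, denoiser errors and score errors coincide.

### 3.2 Query Model

An *expert* is a measurable map $\hat m_l:\mathbb R^d\times(0,T]\to\mathbb R^d$. A *call* returns $\hat m_l(y,t)$ for one chosen triple $(l,y,t)$. Algorithms may be adaptive and randomized, and computation between calls is free. They know $\pi$ and all numerical parameters, and have no other access to the laws $P_l$.

### 3.3 The Path Classifier

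Fix $\rho>0$, put $L=\log(1+T/\rho)$, and choose an integer $N\ge L$. Let $h=L/N$. On input $(y,t)$ with $0<t\le T$, proceed as follows.

1. Draw $U$ uniformly from $(0,1)$. Set $t_0=0$, $t_{N+1}=T$, and $t_j=\rho(e^{(j-1+U)h}-1)$ for $1\le j\le N$.
2. Sample a Brownian bridge from $Y_0=0$ to $Y_t=y$ at the grid times $t_j<t$.
3. Set $b_0^l=0$. For every class and every $j\ge1$ with $t_j<t$, call $b_j^l=\hat m_l(Y_{t_j},t_j)$.
4. Compute
$$\ell_l(t)=\sum_{j:\,t_j<t}\Big[\langle b_j^l,\,Y_{t_{j+1}\wedge t}-Y_{t_j}\rangle-\tfrac12|b_j^l|^2\,(t_{j+1}\wedge t-t_j)\Big].$$
5. With $j(t)=\max\{j:t_j<t\}$, return
$$\hat a_l(t)=\frac{\pi_le^{\ell_l(t)}}{\sum_{k}\pi_ke^{\ell_k(t)}},\qquad \bar m(t)=\sum_l\hat a_l(t)\,b^l_{j(t)},\qquad \hat p^{\,l}(t)=\varphi_t(y)\,e^{\ell_l(t)} .$$

The outputs estimate the posterior, the mixture denoiser and the class densities. The algorithm makes at most $KN$ calls, all in parallel.

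### 3.4 Choice of Metric

We measure a posterior estimate by $\mathbb E\,\mathrm{KL}(a\|\hat a)$, which equals its log-loss minus that of the Bayes posterior. We measure a denoiser by half its squared error integrated over $t$, which is the excess score matching loss under likelihood weighting. Expectations include the input and the algorithm's randomness.

## 4 Query Complexity Theory

### 4.1 Assumptions

**Assumption 1 (Second Moment).** $\mathbb E|X|^2\le R^2$.

**Assumption 2 (Accuracy on Own Data).**

$$\sum_{l=1}^K\frac{\pi_l}2\int_0^T\mathbb E_l\,|\hat m_l(Y_t,t)-m_l(Y_t,t)|^2\,dt\le\varepsilon .$$

This is the quantity that separate training of the experts minimizes. We assume no smoothness and no separation between classes.

### 4.2 Main Results

**Theorem 1 (Lossless Routing and Merging).** Under Assumptions 1 and 2, put

$$\beta=\varepsilon+\frac LN\big(\mathcal I+\varepsilon+\rho R^2\big).$$

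For every $t\in(0,T]$, the path classifier satisfies

$$\mathbb E\,\mathrm{KL}\big(a(Y_t,t)\,\|\,\hat a(t)\big)+\frac12\int_0^t\mathbb E\,|\bar m(s)-m(Y_s,s)|^2\,ds\le\beta. \tag{1}$$

The label $\arg\max_l\hat a_l(T)$ has error probability within $\sqrt{2\beta}$ of the Bayes error, and

$$\mathbb E\,\big|\log\hat p^{\,C}(T)-\log p_T^C(Y_T)\big|\le\beta+\sqrt{2\beta}. \tag{2}$$

In particular, let $\varepsilon,\eta\in(0,1]$ and $\rho=d/R^2$, so that $L=\log(1+TR^2/d)$. Then $N=\lceil dL(L+4)/(2\eta)\rceil$ gives $\beta\le\varepsilon+\eta$.

The choice $\rho=1/R^2$ removes $d$ from the bound. The cost per class is then governed by $\mathcal I$, which can be much smaller than $d$.

The problem depends on $R$ and $T$ only through $R^2T$, so we normalize $R^2=2d$ in the lower bound.

**Theorem 2 (Lower Bounds for Adaptive Algorithms).** Let $T\ge1$, $0<w\le\frac12$ and $0<\varepsilon\le w^2$. Put

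$$J=\frac d2\log(1+T),\qquad q=10^{-5}\,\frac{J\varepsilon}{w^2},$$

and suppose $q\ge1$. For each algorithm described below, some instance with uniform prior satisfies Assumptions 1 and 2 and forces the stated error.

- **(a) Posterior.** For $K\ge2$, an algorithm with input $Y_T$ and at most $Kq/36$ calls has $\mathbb E\,\mathrm{KL}(a\|\hat a)\ge w^2/384$.
- **(b) Classification.** For $K=2$, a classifier with input $Y_T$ and at most $q$ calls exceeds the Bayes error by at least $w/12$.
- **(c) Merging.** For $K=2$ in dimension $d+1$, with $R^2=2(d+1)$, an estimate of $m$ using at most $q$ calls per evaluation has integrated error at least $cw^2$. Here $c>0$ is universal.
- **(d) Likelihood.** For $K=1$, an estimate of $\log p_T(Y_T)$ using at most $q$ calls has mean absolute error at least $w/10$.
- **(e) Sampling.** For $K=1$ and $w=\frac12$, a sampler using at most $q$ calls has total variation distance at least $\frac13$ from $p_T$.

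Part (e) is a by-product. It shows that the linear dependence on $d$ in [14] is necessary when the score error is a constant.

**Corollary 1 (Tight Dependence on $K$ and $d$).** Let $K\ge2$, $T\ge1$, $R^2=2d$ and $0<\varepsilon\le1/3200$, and let $d$ exceed a universal constant. Let $n^*$ be the least number of calls that guarantees excess log-loss at most $2\varepsilon$ on input $Y_T$, for all instances satisfying Assumptions 1 and 2. For universal $c_1,c_2>0$,

$$c_1\,Kd\log(1+T)\;\le\;n^*\;\le\;c_2\,\frac{Kd\log^2(1+T)}{\varepsilon}.$$

*Proof.* Apply Theorem 2(a) with $w^2=800\varepsilon$ and Theorem 1 with $\eta=\varepsilon$. ∎

**Proposition 1 (Sharpness of the Error Coefficient).** Let $0<\varepsilon\le\min\{1,TR^2/2\}$. Even with unlimited calls, no algorithm guarantees excess log-loss below $\varepsilon-3\varepsilon^2$.

## 5 Proof of Main Theorems

We prove the upper bound by comparing two mixtures of measures on path space. We prove the lower bounds by coupling an algorithm to a run in which it sees a Gaussian denoiser. Standard facts about $Y$ are collected in Appendix A, and the hard instance is constructed in Appendix B.

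### 5.1 Upper Bound: Path Measure Decomposition

**Step 1: Two Mixtures of Path Measures.**

Let $\mathbb W$ be Wiener measure, with canonical filtration $(\mathcal F_t)$. Let $\mathbb P_l$ be the law of $Y$ in class $l$, and put $\mathbb P=\sum_l\pi_l\mathbb P_l$.

By Lemma 2(i), given $Y_t$, the earlier path is a Brownian bridge independent of $C$. We may therefore analyze the algorithm as if its bridge were the true path of $Y$. The same lemma shows that the posterior of $C$ given $\mathcal F_t$ is $a(Y_t,t)$.

Fix $U$. The vector $b_j^l$ is finite and $\mathcal F_{t_j}$-measurable. Conditioning successively on the grid times shows that $e^{\ell_l(t)}$ is a positive $\mathbb W$-martingale of mean one, *whatever the expert is*. Hence

$$\mathbb Q_l=e^{\ell_l(T)}\,\mathbb W,\qquad \mathbb Q=\sum_l\pi_l\mathbb Q_l$$

are probability measures. In this second mixture, the posterior of the label given $\mathcal F_t$ is exactly $\hat a(t)$.

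**Step 2: Core Error Decomposition.**

Let $\mathrm{KL}_t$ denote divergence restricted to $\mathcal F_t$. Apply the chain rule to the pair (label, path) in both orders:

$$\underbrace{\sum_l\pi_l\,\mathrm{KL}_t(\mathbb P_l\|\mathbb Q_l)}_{\text{experts on their own data}}=\underbrace{\mathrm{KL}_t(\mathbb P\|\mathbb Q)}_{\text{merged model}}+\underbrace{\mathbb E\,\mathrm{KL}\big(a(Y_t,t)\|\hat a(t)\big)}_{\text{router}} . \tag{3}$$

The left side is nondecreasing in $t$, so it suffices to bound it at $t=T$.

**Step 3: Error of the Experts.**

Put $\Delta_j=t_{j+1}-t_j$. For almost every $U$, all $b_j^l$ are square integrable under $\mathbb P_l$. We have $Y_{t_{j+1}}-Y_{t_j}=\Delta_jX+(B_{t_{j+1}}-B_{t_j})$, and the terms $\langle b_j^l,B_{t_{j+1}}-B_{t_j}\rangle$ are martingale differences. Therefore

$$\mathbb E_l\,\ell_l(T)=\frac12\sum_{j=0}^N\Delta_j\big(\mathbb E_l|X|^2-\mathbb E_l|X-b_j^l|^2\big).$$

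Let $e(t)=\sum_l\pi_l\mathbb E_l|X-\hat m_l(Y_t,t)|^2$. Subtracting the last display from the formula for $\mathrm{KL}(\mathbb P_l\|\mathbb W)$ in Lemma 2(iii) gives

$$\sum_l\pi_l\,\mathrm{KL}(\mathbb P_l\|\mathbb Q_l)=\frac{\Delta_0}2\,\mathbb E|X|^2+\frac12\sum_{j=1}^N\Delta_j\,e(t_j)-\mathcal I. \tag{4}$$

Orthogonality of conditional expectation, Lemma 2(iii) and Assumption 2 give $\frac12\int_0^Te(t)\,dt\le\mathcal I+\varepsilon$.

Every step satisfies $\Delta_j\le(e^h-1)(\rho+t_j)$. For $1\le j\le N$ we have $dt_j/dU=h(\rho+t_j)$, and the ranges of these $t_j$ tile $(0,T)$. It follows that

$$\mathbb E_U\sum_{j=1}^N\Delta_j\,e(t_j)\le\frac{e^h-1}h\int_0^Te(t)\,dt .$$

Since $h\le1$, we have $e^h-1\le h+h^2\le2h$. Thus (4) yields

$$\mathbb E_U\sum_l\pi_l\,\mathrm{KL}(\mathbb P_l\|\mathbb Q_l)\le h\rho R^2+(1+h)(\mathcal I+\varepsilon)-\mathcal I=\beta. \tag{5}$$

**Step 4: Error of the Merged Denoiser.**

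Let $Z_t$ and $\hat Z_t=\sum_l\pi_le^{\ell_l(t)}$ be the densities of $\mathbb P$ and $\mathbb Q$ with respect to $\mathbb W$ on $\mathcal F_t$. Itô's formula gives

$$d\hat Z_t=\sum_l\pi_le^{\ell_l(t)}\langle b^l_{j(t)},dY_t\rangle=\hat Z_t\langle\bar m(t),dY_t\rangle .$$

Put $\delta_s=m(Y_s,s)-\bar m(s)$. With the $\mathbb P$-Brownian motion $W$ of Lemma 2(ii),

$$\log\frac{Z_t}{\hat Z_t}=\int_0^t\langle\delta_s,dW_s\rangle+\frac12\int_0^t|\delta_s|^2\,ds .$$

Stop when $\int|\delta_s|^2ds$ reaches $n$, or at time $t$ if that is earlier. The stopped stochastic integral has mean zero. The mean of the stopped left side is a divergence on a sub-$\sigma$-field of $\mathcal F_t$. Letting $n\to\infty$ gives

$$\frac12\int_0^t\mathbb E|\delta_s|^2\,ds\le\mathrm{KL}_t(\mathbb P\|\mathbb Q).$$

Combining this with (3) and (5) proves (1).

**Step 5: Labels, Likelihoods and the Number of Calls.**

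If $\hat l$ maximizes $\hat a$, then $\max_la_l-a_{\hat l}\le\|a-\hat a\|_1$. Pinsker's and Jensen's inequalities bound the mean of this quantity by $\sqrt{2\beta}$.

Next, $\hat p^{\,l}(T)/p_T^l(Y_T)$ equals $\xi=d\mathbb Q_l/d\mathbb P_l$. Since $|\log\xi|\le-\log\xi+2(\xi-1)_+$,

$$\mathbb E_l|\log\xi|\le\mathrm{KL}(\mathbb P_l\|\mathbb Q_l)+2\,\mathrm{TV}(\mathbb P_l,\mathbb Q_l).$$

Averaging over $l$ and $U$ and applying Pinsker's inequality gives (2).

Finally, let $\rho=d/R^2$. Lemma 2(iii) gives $\mathcal I\le dL/2$, so $\beta\le\varepsilon+dL(L+4)/(2N)$ when $\varepsilon\le1$. This proves Theorem 1. ∎

### 5.2 Lower Bound: Hidden Probability Mass

Let $G=\mathcal N(0,I_d)$. When $X\sim G$, write $g_t$ for the density of $Y_t$. The corresponding denoiser is $m_G(y,t)=y/(1+t)$. The next lemma removes mass $w$ from $G$ while leaving an accurate expert almost always equal to $m_G$.

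**Lemma 1 (Hidden Codebook).** Under the hypotheses of Theorem 2, there are a random finitely supported probability measure $H$ and random sets $S_t\subseteq\mathbb R^d$ with the following properties. Let $P=(1-w)G+wH$ have denoiser $m_P$, and define

$$\hat m(y,t)=\begin{cases}m_P(y,t),&y\in S_t,\\ m_G(y,t),&y\notin S_t.\end{cases}$$

1. In every realization, $\mathbb E_P|X|^2\le2d$ and $\frac12\int_0^T\mathbb E_P|\hat m-m_P|^2dt\le\varepsilon$.
2. For every fixed $(y,t)$, $\Pr(y\in S_t)\le1/(24q)$.
3. For $t\in[T/2,T]$, the law $H_t$ of $Y_t$ under $X\sim H$ satisfies $\mathbb E\,H_t(S_t^c)\le0.03$.

We call $(H,S)$ the *codebook* and write $f_t=1-w+w\,dH_t/dg_t$. Thus $f_tg_t$ is the density of $Y_t$ under $P$, and $f_t\ge\frac12$.

Each argument below bounds the average error over a random valid instance. Some fixed instance then has at least that error.

**Step 1: The Blind Event.**

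Take $t\in[T/2,T]$, an input $y\sim g_t$, and at most $q$ query points, jointly independent of the codebook. Call the outcome *blind* if no query point lies in its set $S$ and

$$f_t(y)\le1-w/2 .$$

By property 2, the probability that the input or some query point lies in its set is at most $(q+1)/(24q)\le\frac1{12}$. By property 3 and Markov's inequality,

$$\Pr\Big(y\notin S_t,\ \frac{dH_t}{dg_t}(y)>\frac12\Big)\le0.06 .$$

Hence

$$\Pr(\text{blind})\ge\tfrac56. \tag{6}$$

We apply (6) to the queries of a *null run*, in which $\hat m$ is replaced by $m_G$ and the input and random coins are unchanged. These queries are independent of the codebook. The real run and the null run agree until a query lands in $S$.

**Step 2: Posterior Estimation.**

Group the classes into $\lfloor K/2\rfloor\ge K/3$ pairs, and give each pair an independent codebook. A uniformly chosen member of the pair is *marked* and receives $(P,\hat m)$. All other classes receive $(G,m_G)$.

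Let $f^{(j)}$ be the function $f_T$ of pair $j$. The posterior of its marked class, conditional on the label lying in the pair, is $\alpha_j=f^{(j)}/(1+f^{(j)})$. Let $\hat\alpha_j$ be the corresponding conditional probability under $\hat a$, with $0/0$ read as $\frac12$.

The joint density of the input and the event that the label lies in pair $j$ is at least $g_T/K$. The chain rule and Pinsker's inequality therefore give

$$\mathbb E\,\mathrm{KL}(a\|\hat a)\ge\frac2K\sum_j\mathbb E_{y\sim g_T}(\alpha_j-\hat\alpha_j)^2. \tag{7}$$

Take $y\sim g_T$ and fix $j$. Consider the null run that changes only pair $j$. It is independent of that pair's codebook and mark. With probability at least $\frac12$, it assigns conditional probability at least $\frac12$ to the marked class. Apply (6) to its first $\lfloor q\rfloor$ calls to this pair.

Let $N_j$ count the calls to pair $j$ in the real run. If the outcome is blind and $N_j\le q$, the two runs coincide. On the blind event we also have

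$$\frac12-\alpha_j=\frac{1-f^{(j)}}{2(1+f^{(j)})}\ge\frac w8 .$$

Thus $\hat\alpha_j-\alpha_j\ge w/8$ with probability at least $\frac12-\frac16-\Pr(N_j>q)$.

Since $\sum_jN_j\le Kq/36$, the average of $\Pr(N_j>q)$ over pairs is at most $\frac1{12}$. The right side of (7) is consequently at least

$$\frac2K\cdot\frac K3\cdot\frac14\cdot\frac{w^2}{64}=\frac{w^2}{384}.$$

This proves (a).

**Step 3: Classification.**

Use a single pair and $y\sim g_T$. With probability at least $\frac12-\frac16$, the outcome is blind and the algorithm chooses the marked class. At such an input, this choice adds $\frac12g_T(1-f_T)\ge\frac w4g_T$ to the integrand of the excess risk. This proves (b).

**Step 4: Merging.**

Use a single pair. Append a deterministic coordinate, equal to $T^{-1/2}$ in class 1 and $-T^{-1/2}$ in class 2. The experts report it exactly, so their errors are unchanged. At an input $(y,z)$, the last coordinate of the mixture denoiser is

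$$T^{-1/2}\tanh\big(z/\sqrt T\pm\tfrac12\log f_t(y)\big),$$

where the sign is determined by the mark.

Fix $t\in[T/2,T]$. The law of the input dominates half the product of $g_t$ and the marginal law of $z$. Under this product, $|z|\le2\sqrt T$ with probability at least $\frac23$. With probability at least $\frac12$, this holds and the outcome is also blind.

On that event, $\frac12|\log f_t|\in[w/4,\frac12]$. The two possible values of the last coordinate then differ by at least $\frac w2\,T^{-1/2}\operatorname{sech}^2(5/2)$, while the algorithm returns the same answer for both marks. Its mean squared error at time $t$ is therefore at least a universal constant times $w^2/T$. Integrating over $[T/2,T]$ proves (c).

**Step 5: Likelihood and Sampling.**

Compare the instances $(G,m_G)$ and $(P,\hat m)$. Both input densities dominate $g_T/2$. On the blind event the two estimates agree, while the true log-densities differ by at least $w/2$. The two mean absolute errors thus sum to at least $\frac12\cdot\frac56\cdot\frac w2$. One of them exceeds $w/10$, proving (d).

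For (e), treat the output of the null run as one more query at time $T$. By property 2, the real output lies in $S_T$ with probability at most $\frac1{12}$. By property 3, the target gives $S_T$ expected mass at least $0.97/2$. The difference exceeds $\frac13$. This completes the proof of Theorem 2. ∎

### 5.3 Sharpness of the Error Coefficient

To prove Proposition 1, take a vector $\mu$ with $T|\mu|^2/2=\varepsilon$. Let the two equally likely classes be $\delta_\mu$ and $\delta_{-\mu}$, in random order, and let both experts be identically zero. Assumptions 1 and 2 hold.

Neither the input law nor the experts depend on the order. The uniform posterior therefore minimizes the average log-loss, and its excess loss is $I(C;Y_T)$. For a standard Gaussian $\zeta$, the I-MMSE identity [18] and $\tanh^2x\le x^2$ give

$$I(C;Y_T)=\frac12\int_0^{2\varepsilon}\big(1-\mathbb E\tanh^2(s+\sqrt s\,\zeta)\big)\,ds\ge\frac12\int_0^{2\varepsilon}(1-s-s^2)\,ds\ge\varepsilon-3\varepsilon^2.\qquad∎$$

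## 6 Discussion and Limitations

**Dependence on Accuracy.** The two sides of Corollary 1 differ by a factor of order $\log(1+T)/\varepsilon$, and we do not close this gap. The lower bound also weakens when the experts are much more accurate than the required output. At target excess log-loss $\Delta\gg\varepsilon$, it is of order $KJ\varepsilon/\Delta$, so it says nothing about exact scores.

**Posterior versus Label.** The factor $K$ is proved necessary for estimating the posterior. For the predicted label alone, our bounds match when $K=2$. Eliminating unlikely classes early may improve the dependence on $K$ for that task.

**Black-Box Access.** The hard distributions have exponentially many atoms, and their experts are discontinuous. Theorem 2 concerns algorithms that know only the training error. Structural assumptions, access to network weights, or a router trained on labelled data may reduce the cost.

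## 7 Conclusion

Independently trained diffusion models determine both the class posterior and the denoiser of their mixture, with total error no larger than their average training error. Extracting the posterior takes $\Theta(Kd)$ calls at fixed accuracy and signal-to-noise ratio. A single non-adaptive round achieves this order, and no adaptive algorithm improves it.

## Impact Statement

This work is theoretical. It shows that models trained on separate data can be combined without pooling those data, but it provides no privacy guarantee.

## Appendix A. Properties of the Observation Process

**Lemma 2 (Standard Channel Identities).** Under Assumption 1, the following hold.

**(i)** On $\mathcal F_t$,

$$\frac{d\mathbb P_l}{d\mathbb W}=\int e^{\langle x,Y_t\rangle-t|x|^2/2}\,P_l(dx)=\frac{p_t^l(Y_t)}{\varphi_t(Y_t)} .$$

Consequently, in every class, the path before $t$ given $Y_t$ is a Brownian bridge.

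**(ii)** The process $W_t=Y_t-\int_0^tm(Y_s,s)\,ds$ is a $\mathbb P$-Brownian motion. The density process of $\mathbb P$ satisfies $dZ_t=Z_t\langle m(Y_t,t),dY_t\rangle$.

**(iii)** Let $\mathcal I_l=I(X;Y_T\mid C=l)$, so that $\mathcal I=\sum_l\pi_l\mathcal I_l$. Then

$$\mathrm{KL}(\mathbb P_l\|\mathbb W)=\frac T2\mathbb E_l|X|^2-\mathcal I_l,\qquad \mathcal I_l=\frac12\int_0^T\mathbb E_l|X-m_l(Y_t,t)|^2dt,\qquad \mathcal I\le\frac d2\log\Big(1+\frac{TR^2}d\Big).$$

*Proof.* Part (i) is the Cameron–Martin formula averaged over $X$. The density depends only on $Y_t$, so the conditional law given $Y_t$ is the same as under $\mathbb W$. Part (ii) is the innovation theorem together with the likelihood-ratio formula [13; 19, Chapter 7].

For (iii), part (i) gives $\mathcal I_l=\mathbb E_l[\langle X,Y_T\rangle-T|X|^2/2]-\mathrm{KL}(\mathbb P_l\|\mathbb W)$, which is the first identity. The second is the I-MMSE identity [18]. The inequality is the capacity bound for the Gaussian channel, averaged over classes using concavity. ∎

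## Appendix B. Construction of the Hidden Codebook

We prove Lemma 1. Set

$$A=J/4,\qquad\lambda=\frac{\varepsilon}{128w^2}\le1 .$$

The hypotheses of Theorem 2 imply $J\ge10^5$, $J\lambda\ge781q$ and $d\le3J$.

Under the prior $G$, the posterior of $X$ given $Y_t=y$ is $\mathcal N(m_G,I_d/(1+t))$. Its density with respect to $G$ is

$$r(x)=\frac{\varphi_t(y-tx)}{g_t(y)}=(1+t)^{d/2}\exp\Big(\frac{|x|^2}2-\frac{1+t}2|x-m_G|^2\Big). \tag{8}$$

Let $\{(s_i,x_i)\}$ be a Poisson process on $[A,2A]\times\mathbb R^d$ with intensity $A^{-1}e^s\,ds\,G(dx)$. Define

$$M=\sum_ie^{-s_i},\qquad H=\frac1M\sum_ie^{-s_i}\delta_{x_i},\qquad\omega_i(y,t)=e^{-s_i}r(x_i).$$

Step 4 conditions on an event where $M>0$. On that event, $dH_t/dg_t=M^{-1}\sum_i\omega_i$.

Call atom $i$ *heavy* at $(y,t)$ if $\omega_i>\lambda$, and *light* otherwise. Let $S_t$ be the set of points $y$ at which some atom is heavy. We use Campbell's formulas throughout: a Poisson sum $\sum_iF(s_i,x_i)$ has mean $\int F$ and total variance $\int|F|^2$, with both integrals taken against the intensity.

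**Step 1: Heavy Atoms Are Rare at Every Query.**

For any fixed $(y,t)$,

$$\Pr(y\in S_t)\le\frac1A\iint e^s\,\mathbf 1\{e^s<r(x)/\lambda\}\,ds\,G(dx)\le\frac1{A\lambda}\int r\,dG=\frac4{J\lambda}. \tag{9}$$

**Step 2: Light Atoms Barely Move the Denoiser.**

Put

$$V(y,t)=\sum_{i\text{ light}}\omega_i\,(x_i-m_G),\qquad D=\int_0^T\mathbb E_{y\sim g_t}|V(y,t)|^2\,dt .$$

For fixed $(y,t)$, the total variance of $V$ is

$$\frac1A\iint e^{-s}r^2\,\mathbf 1\{e^{-s}r\le\lambda\}\,|x-m_G|^2\,ds\,G(dx)\le\frac\lambda A\int|x-m_G|^2\,r\,dG=\frac{\lambda d}{A(1+t)} .$$

Its mean is

$$\mathbb EV=\frac1A\int\psi(\log r)\,(x-m_G)\,r\,dG,\qquad\psi(z)=\operatorname{Leb}\{s\in[A,2A]:s\ge z-\log\lambda\}.$$

The function $\psi$ is bounded and $1$-Lipschitz, and $\nabla_x\log r=y-tx$. Gaussian integration by parts under the posterior gives

$$|\mathbb EV|\le\frac1{A(1+t)}\int|y-tx|\,r(x)\,G(dx).$$

Square this bound and average over $y\sim g_t$. By Jensen's inequality and $\mathbb E|Y_t-tX|^2=td$,

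$$\mathbb E_{y\sim g_t}|\mathbb EV|^2\le\frac{td}{A^2(1+t)^2}\le\frac d{A^2(1+t)} .$$

Since $\int_0^T\frac d{1+t}\,dt=2J$, we conclude that

$$\mathbb ED\le\frac{2J\lambda}A+\frac{2J}{A^2}=8\lambda+\frac{32}J\le9\lambda. \tag{10}$$

**Step 3: Light Atoms Carry Little Mass at Low Noise.**

Let $t\in[T/2,T]$. By (8), under the joint law of $X\sim G$ and $Y_t$, the variable $\log r$ equals $\frac d2\log(1+t)$ plus half the difference of two $\chi_d^2$ variables. Its variance is therefore at most $2d$. Its mean is at least $0.58J$, because $\log(1+T/2)\ge0.58\log(1+T)$ for $T\ge1$.

A light atom has $\log r\le s+\log\lambda\le J/2$. Campbell's formula and Chebyshev's inequality give

$$\mathbb E\,\mathbb E_{y\sim g_t}\sum_{i\text{ light}}\omega_i\le\Pr_{(X,Y_t)}\big(\log r\le J/2\big)\le\frac{2d}{(0.08J)^2}\le\frac{1000}J\le0.01. \tag{11}$$

**Step 4: Conditioning on a Valid Instance.**

The variable $M$ has mean $1$ and variance at most $e^{-A}$. The variable $\sum_ie^{-s_i}|x_i|^2$ has mean $d$ and variance at most $3d^2e^{-A}$. By Chebyshev's inequality, Markov's inequality and (10), the event

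$$M\ge\tfrac34,\qquad\sum_ie^{-s_i}|x_i|^2\le\tfrac32d,\qquad D\le72\lambda$$

has probability at least $1-28e^{-A}-\frac18\ge\frac12$. Condition the Poisson process on this event. This at most doubles the expectation of any nonnegative variable.

Property 2 follows from (9), since $8/(J\lambda)\le1/(24q)$.

Outside $S_t$ every atom is light. Hence (11) gives $\mathbb EH_t(S_t^c)\le2\cdot\frac43\cdot0.01\le0.03$, which is property 3.

It remains to check property 1. The measure $H$ has second moment at most $2d$, and so does $P$. The expert is exact on $S_t$. Outside $S_t$, Bayes' rule gives

$$m_P-\hat m=m_P-m_G=\frac{w\,V}{Mf_t}.$$

The input density under $P$ is $f_tg_t$, and $f_t\ge\frac12$. Therefore

$$\frac12\int_0^T\mathbb E_P|\hat m-m_P|^2\,dt\le\frac{w^2}{2M^2}\int_0^T\mathbb E_{y\sim g_t}\frac{|V|^2}{f_t}\,dt\le\frac{w^2D}{M^2}\le128\,w^2\lambda=\varepsilon.\qquad∎$$
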